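# Distribution-Free Limits to Cross-Validation for Potential Function Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**—A discrimination rule is designed from $n$ independent labeled observations, and its probability of error is to be estimated from the same observations. For the simplest potential function rule, a majority vote in a window of fixed radius, it is shown that every linear combination of out-of-sample errors has worst-case mean absolute error of order at least $n^{-1/3}$. The weights may have either sign but may not depend on the data. For the same rule, a fixed number of states, and nonnegative weights summing to one, the worst-case mean absolute and mean-square errors are determined up to constant factors as explicit functions of the weights. The mean absolute error has order $n^{-1/3}$ for the deleted estimate, $n^{-1/3}+V^{-1/2}$ for $V$-fold cross-validation, and $n^{-1/4}$ for the best holdout estimate. The upper bounds extend to all potential functions whose nonzero values have ratio at most $\rho<\infty$. Over this class, with the number of states fixed, $n$ large and $\epsilon$ small, the largest probability that the deleted estimate errs by $\epsilon$ has exact order $\min\{1,\sqrt{(\rho+1/\epsilon)/(n\epsilon^2)}\}$.

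## I. Introduction

Let $Z=(X,\theta)$ and $Z_i=(X_i,\theta_i)$, $1\le i\le n$, be independent and identically distributed in $\mathbb R^d\times\{1,\dots,M\}$, where $M\ge2$. Write $D_n=(Z_1,\dots,Z_n)$ and $[n]=\{1,\dots,n\}$. Given a nonnegative potential function $K$ and a set $T\subset[n]$, the vote for state $j$ at $x$ is
$$\sum_{i\in T}K(x,X_i,\theta_i)I_{[\theta_i=j]}.$$
Let $g_T(x)$ be the smallest state whose vote is maximal. We wish to estimate
$$L_n=P[g_{[n]}(X)\ne\theta\mid D_n].$$
An estimate $\hat L$ will be judged by
$$\sup P[|\hat L-L_n|\ge\epsilon]\tag{1}$$
and by $\sup E|\hat L-L_n|^q$ for $q=1,2$. All suprema are over the distribution of $Z$.

As in Devroye and Wagner [1], let $\rho^*$ be the least $\rho\ge1$ for which the nonzero values of $K$ lie in some interval $[\alpha,\alpha\rho]$ with $\alpha>0$, and let $\rho^*=\infty$ if there is none. The *window rule*
$$K(x,y,\theta)=I_{[\|x-y\|\le r]},\qquad r>0,\tag{2}$$
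has $\rho^*=1$. The deleted estimate $L_n^D$ is the fraction of indices $i$ with $g_{[n]\setminus\{i\}}(X_i)\ne\theta_i$.

Building on Rogers and Wagner [2], the authors of [1] bound the mean-square error of $L_n^D$ by a constant times $M\rho^*/\sqrt n$. This bounds (1) by $O(\epsilon^{-2}n^{-1/2})$ and the mean absolute error by $O(n^{-1/4})$. They also show that the order $n^{-1/2}$ is right for fixed $\epsilon$, using fair random labels and a window that contains the whole sample. Other kernels are treated by Devroye, Györfi, and Lugosi [3, ch. 24], and general stable rules by Kearns and Ron [4] and Bousquet and Elisseeff [5]. Lower bounds for particular forms of cross-validation are given by Celisse and Mary-Huard [6], Aghbalou *et al.* [7], and Nachum, Urbanke, and Weinberger [8], [9].

The last two papers are the closest to this one. They show that in the example of [1], $V$-fold cross-validation has mean-square error of order $\sqrt V/n$. That example is thus no obstacle when there are few folds, and one may ask whether some other way of splitting the sample improves on the guarantee of [1].

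We call
$$\hat L=w_0+\sum_{i=1}^n\ \sum_{T\subset[n]\setminus\{i\}}w(i,T)\,I_{[g_T(X_i)\ne\theta_i]}\tag{3}$$
a *linear estimate* when $w_0$ and the $w(i,T)$ are real constants. Negative weights permit, for instance, linear extrapolation of a learning curve. We call (3) a *cross-validation estimate* when $w_0=0$ and the $w(i,T)$ are nonnegative and sum to one. Throughout, $c$, $C$, and $n_0$ are positive universal constants whose values may change from line to line.

**Theorem 1:** Consider the window rule, with any $d$, $r$, and $M$, and let $n\ge n_0$.

a) Every linear estimate satisfies
$$\sup E|\hat L-L_n|\ge cn^{-1/3},\qquad \sup E(\hat L-L_n)^2\ge cn^{-1/2}.$$

b) For every cross-validation estimate and $0<\epsilon\le1/160$, the quantity (1) is at least $c\min\{1,(n\epsilon^3)^{-1/2}\}$.

The idea is as follows. The full-sample decision at $X_i$ includes the vote of $Z_i$. As a function of the *other* votes, it therefore switches at one place when $\theta_i=1$ and at another when $\theta_i=2$. The decisions in (3) do not see $\theta_i$, so no choice of weights reproduces both switches. We isolate this conflict in two distributions, each made of $m$ separated cells of four atoms. A cell is nearly tied with probability about $\sqrt{m/n}$, and a near tie costs about $1/m$. For $m\approx n^{1/3}$, some cell is nearly tied with constant probability.

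Only two other effects limit a cross-validation estimate: few test points and small training sets. Put
$$w_i=\sum_Tw(i,T),\qquad \sigma^2=\sum_{i=1}^nw_i^2,\qquad W(t)=\sum_{(i,T):\ n-|T|\ge nt^2}w(i,T),$$
$$\Phi_1=n^{-1/3}+\sigma+\int_0^1W(t)\,dt,\qquad \Phi_2=n^{-1/2}+\sigma^2+\int_0^1W(t)^2\,dt.$$

**Theorem 2:** Let $\hat L$ be any cross-validation estimate, let $n\ge n_0$, and let $q\in\{1,2\}$. If $\rho^*<\infty$, then
$$\sup E|\hat L-L_n|^q\le C(M,\rho^*)\,\Phi_q,$$
where the constant depends only on $M$ and $\rho^*$. For the window rule, the left side is at least $c\,\Phi_q$.

For the window rule with $M$ fixed, this gives the following exact worst-case orders.

| Estimate | Mean absolute error | Mean-square error |
|---|---|---|
| deleted | $n^{-1/3}$ | $n^{-1/2}$ |
| leave-$k$-out | $n^{-1/3}+\sqrt{k/n}$ | $\sqrt{k/n}$ |
| $V$ equal folds | $n^{-1/3}+V^{-1/2}$ | $V^{-1/2}$ |
| holdout of $k$ points | $k^{-1/2}+\sqrt{k/n}$ | $k^{-1}+\sqrt{k/n}$ |

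Thus order $n^{2/3}$ folds are necessary and sufficient for the best mean absolute error. The worst-case mean-square error decreases with $V$, the reverse of what happens in the example of [1]. Our last result sharpens the bound of [1] on (1) in each of $\epsilon$, $\rho^*$, and $M$.

**Theorem 3:** Let $\hat L=L_n^D$ and $1\le\rho<\infty$. If $\rho^*\le\rho$, $n\ge2$, and $0<\epsilon<1$, then (1) is at most
$$C\sqrt{\frac{\rho+\epsilon^{-1}\log M}{n\epsilon^2}}.$$
If $n\ge n_0$ and $0<\epsilon\le1/160$, there is a $K$ with $\rho^*\le\rho$ for which (1) is at least
$$c\min\left\{1,\sqrt{\frac{\rho+\epsilon^{-1}}{n\epsilon^2}}\right\}.$$

For the window rule with $M$ fixed and $n\ge n_0$, the deleted estimate therefore minimizes (1) among all cross-validation estimates, up to a constant factor, simultaneously for all $\epsilon\le1/160$.

## II. Proofs

Two lemmas are needed for the lower bounds and three for the upper bounds. All our examples lie on a line and use only states 1 and 2. In them we may take $d=1$, $M=2$, and, for the window rule, $r=1$.

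The first lemma is a classical symmetrization argument (Feller [10, sec. V.5]).

**Lemma 1:** Let $U_1,\dots,U_m$ be independent, let $u>0$, and suppose that $\inf_tP[|U_j-t|\ge u]\ge q_j$. Then, for every constant $w_0$,
$$P\Big[\Big|w_0+\sum_jU_j\Big|\ge u/2\Big]\ge\frac14\Big(1-e^{-\sum_jq_j}\Big).$$

*Proof:* Let $(U_j')$ be an independent copy of $(U_j)$. With probability at least $1-e^{-\sum q_j}$, some difference $U_j-U_j'$ has absolute value at least $u$. Reversing the sign of the first such difference preserves the joint law of the differences, and one of the two resulting sums has absolute value at least $u$. Hence $|\sum_j(U_j-U_j')|\ge u$ with at least half that probability. On this event, one of $w_0+\sum U_j$ and $w_0+\sum U_j'$ has absolute value at least $u/2$. ∎

We next define two distributions $P_1$ and $P_2$. Choose a *cell* $j$ uniformly from $[m]$, independently choose a *site* $e\in\{0,1,2,3\}$, and put $X=5j+e$. The site determines the state:

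| site | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| state under $P_\tau$ | 2 | 2 | $\tau$ | 1 |
| probability under $P_1$ | 1/5 | 2/5 | 1/5 | 1/5 |
| probability under $P_2$ | 1/5 | 1/5 | 1/5 | 2/5 |

The window at a site contains exactly that site and its neighbors in the same cell.

Let $J_j$ be the set of sample indices falling in cell $j$. The partition $(J_1,\dots,J_m)$ has the same law under $P_1$ and $P_2$. For a linear estimate, let $U_j$ be the sum of the terms of (3) with $i\in J_j$, minus the contribution of cell $j$ to $L_n$. Then
$$\hat L-L_n=w_0+\sum_jU_j,\tag{4}$$
and the $U_j$ are independent given the partition. Let $\varphi_j$ be the conditional expectation of $U_j$ given the partition and the four site counts of cell $j$.

**Lemma 2:** Condition on the partition, and suppose that $N=|J_j|$ exceeds a suitable universal constant. For every linear estimate,
$$\sum_{\tau=1}^2\inf_tP_\tau\Big[|\varphi_j-t|\ge\frac1{40m}\Big]\ge\frac c{\sqrt N}.\tag{5}$$
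For a cross-validation estimate with $\sum_{i\in J_j}w_i\le4/m$, we also have
$$\sum_{\tau=1}^2\inf_tP_\tau\Big[|U_j-t|\ge\frac1{80m}\Big]\ge\frac c{\sqrt N}.\tag{6}$$

*Proof:* For disjoint sets $A,B\subset J_j\setminus\{i\}$, put
$$h_i(A,B)=\sum_Tw(i,T)I_{[|B\cap T|>|A\cap T|]}.$$
Suppose that $A$ and $B$ index the other observations of states 1 and 2 in the window at $X_i$. Then index $i$ contributes $h_i(A,B)$ to (3) if $\theta_i=1$, and $w_i-h_i(A,B)$ if $\theta_i=2$.

Let $h(a,b)$ be the average of $h_i(A,B)$ over all $i\in J_j$ and all such sets with $|A|=a$ and $|B|=b$. Let $\omega$ be the average of $w_i$ over $J_j$. Neither $h$ nor $\omega$ depends on $\tau$.

Given the site counts $\nu=(\nu_0,\nu_1,\nu_2,\nu_3)$, all assignments of $J_j$ to sites with these counts are equally likely. The conditional expected contribution of site $e$ to (3) is therefore
$$\nu_eh(a,b)\quad\text{or}\quad\nu_e(\omega-h(a,b)),\tag{7}$$
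according as its state is 1 or 2. Here $a$ and $b$ are the two votes at $e$ after one observation at $e$ is removed.

Fix integers $a,s$ with $|a-2N/5|\le\sqrt N$ and $|s-N/5|\le\sqrt N$. For $b\in\{a-1,a,a+1\}$, consider the count vectors
$$\nu^1(b)=(N-1-a-b,\ b,\ s,\ a+1-s),$$
$$\nu^2(b)=(N-1-a-b,\ b+1-s,\ s,\ a).$$
Let $f_\tau(b)$ be the value of $\varphi_j$ at $\nu^\tau(b)$ under $P_\tau$.

Changing $b$ only moves observations between sites 0 and 1, so it does not change the votes at sites 0, 1, and 3. By (7), these three sites contribute an affine function of $b$ to $f_\tau(b)$.

For both values of $\tau$, an observation at site 2 sees $a$ other observations of state 1 and $b$ of state 2. Under $P_1$ the full votes at this site are $(a+1,b)$, and the decision is correct for all three values of $b$. Under $P_2$ they are $(a,b+1)$, and the decision is wrong exactly when $b=a-1$. The site has probability $1/(5m)$. Thus, up to affine functions of $b$,
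$$f_1(b)=s\,h(a,b),\qquad f_2(b)=-s\,h(a,b)-\frac1{5m}I_{[b=a-1]}.$$
Adding the second differences eliminates the weights entirely:
$$\sum_{\tau=1}^2\big(f_\tau(a-1)-2f_\tau(a)+f_\tau(a+1)\big)=-\frac1{5m}.\tag{8}$$
Hence, for any real $t_1,t_2$, at least one of the six numbers $|f_\tau(b)-t_\tau|$ is $1/(40m)$ or more.

Each coordinate of $\nu^\tau(b)$ is within $2\sqrt N+2$ of its mean under $P_\tau$. By Stirling's formula, this vector has multinomial probability at least $cN^{-3/2}$. There are at least $N$ pairs $(a,s)$, and for each $\tau$ distinct triples $(a,s,b)$ give distinct vectors. Summing over the pairs proves (5).

Under the hypothesis of (6), $U_j$ lies in $[-1/m,4/m]$. It suffices to consider $t$ in this interval, and then $|U_j-t|\le5/m$. Whenever $|\varphi_j-t|\ge1/(40m)$, the conditional probability given $\nu$ that $|U_j-t|\ge1/(80m)$ must be at least $1/400$. So (6) follows from (5). ∎

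The next lemma replaces the sign-change estimate of [1]. Its proof adapts the usual covariance bound on the influences of a monotone function (O'Donnell [11, chs. 2 and 8]). In Lemmas 3–5 we assume $\rho^*\le\rho<\infty$ and scale $K$ so that its nonzero values lie in $[1,\rho]$.

**Lemma 3:** For $n\ge2$ and every $x$,
$$P[g_{[n]}(x)\ne g_{[n-1]}(x)]\le\sqrt{(1+\rho)/n}.$$

*Proof:* Fix a state $l$. Let $\xi_i$ indicate that $Z_i$ casts a positive vote for $l$ at $x$, and put $p_l=E\xi_i$ and $N=\sum_1^n\xi_i$. Let $F$ and $F'$ indicate $g_{[n]}(x)=l$ and $g_{[n-1]}(x)=l$, and put $\pi_l=EF$.

We have $F\ge F'$ when $\xi_n=1$, and $F\le F'$ otherwise. The probability that the decision changes to $l$ is therefore $b_l=E\{(F-F')\xi_n\}$. Since $F'$ is independent of $\xi_n$, symmetry gives
$$(1-p_l)b_l\le E\{(F-F')(\xi_n-p_l)\}=\frac{\operatorname{cov}(F,N)}n\le\sqrt{\frac{\pi_l(1-\pi_l)p_l(1-p_l)}n}.$$
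If $l$ loses the vote, then $N\le\rho(n-N)$, that is, $n-N\ge n/(1+\rho)$. Markov's inequality gives $1-\pi_l\le(1+\rho)(1-p_l)$. Consequently
$$b_l\le\sqrt{(1+\rho)\pi_lp_l/n}.$$
This also holds when $p_l=1$, for then $b_l=0$. Finally, $\sum_l\sqrt{\pi_lp_l}\le1$ by the Cauchy–Schwarz inequality. ∎

We also need to delete several observations at once. An extension for the holdout estimate is mentioned at the end of [1]; we prove the form required here.

**Lemma 4:** For $1\le k\le n$ and every $x$,
$$P[g_{[n]}(x)\ne g_{[n-k]}(x)]\le CM^2\rho^2\sqrt{k/n}.$$

*Proof:* We may assume $k\le n/2$. Fix states $j<l$, and let $Y_i$ be the vote of $Z_i$ for $j$ minus its vote for $l$. Put $S=\sum_{i\le n-k}Y_i$ and $H=\sum_{i>n-k}Y_i$. The decision is determined by the pairwise comparisons. It therefore suffices to bound $P[S<0\le S+H]$ and $P[S+H<0\le S]$ by $C\rho^2\sqrt{k/n}$.

Let $H'$ be an independent copy of $H$. Then
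$$P\big[I_{[S+H\ge0]}\ne I_{[S+H'\ge0]}\big]\le\sqrt{2k/n}.\tag{9}$$
To see this, take $p=\lfloor n/k\rfloor$ disjoint blocks of $k$ indices. Give each block sum an independent twin, and select between twins by independent fair signs. Given everything except the signs, the event that the total is nonnegative is a half-space in $\{-1,1\}^p$. The influences of a half-space sum to at most $\sqrt p$ [11, ch. 2]. By symmetry among the blocks, the left side of (9) is at most $p^{-1/2}$.

It follows from (9) that
$$P[S<0\le S+H]\,P[H\le0]\le\sqrt{2k/n}.$$
The first of our two probabilities is thus bounded once we show that
$$P[H\le0]\ge c/\rho^2\quad\text{or}\quad P[S\le0]\le C\rho^2k/n.\tag{10}$$
The second is bounded in the same way, using (9) and applying (10) to $-Y_i$.

To prove (10), assume $P[H\le0]<1/2$. Then $EH^2\ge kEY_1^2\ge kP[Y_1\ne0]>1/2$. With $v=\operatorname{var}H$ we have $E(H-EH)^4\le4\rho^2v+3v^2$, and hence
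$$EH^4\le8\big(4\rho^2v+3v^2+(EH)^4\big)\le88\rho^2(EH^2)^2.$$
Hölder's inequality gives $(E|H|)^2\ge EH^2/(88\rho^2)$. There are now two cases.

1) If $EH\le E|H|/2$, the negative part of $H$ satisfies $EH^-\ge E|H|/4$. Hence $P[H<0]\ge(EH^-)^2/EH^2\ge c/\rho^2$.

2) If $EH>E|H|/2$, Chebyshev's inequality gives
$$P[S\le0]\le\frac{kv}{(n-k)(EH)^2}\le C\rho^2k/n.\qquad∎$$

The last lemma rests on a theorem of Kane [12, cor. 4], which extends that of Peres [13] for one half-space. Let $f$ indicate an intersection of at most $M$ half-spaces in a discrete cube, where $M\ge2$. If each coordinate of a uniform random point is reversed independently with probability $\eta\le1/2$, then $f$ changes with probability at most $C\sqrt{\eta\log M}$.

We use this to split the error into one part that is small in $L^2$ and one that is small in $L^1$, as in real interpolation. Second-moment bounds for sums of a similar form appear in Diakonikolas *et al.* [14].

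**Lemma 5:** Let $n\ge2$ and $0<\eta\le1/2$. Let $w_1,\dots,w_n\ge0$ sum to one, and put $\sigma^2=\sum w_i^2$. Then
$$\sum_iw_iI_{[g_{[n]\setminus\{i\}}(X_i)\ne\theta_i]}-L_n=F+G,$$
where $|G|\le3$ and
$$EF^2\le\sigma^2+\frac Cn\sqrt{\frac{\log M}\eta},\qquad E|G|\le C\sqrt{\eta\log M}+\sqrt{\frac{1+\rho}n}.$$

*Proof:* Let $\mu$ be the law of $Z$. Let $\ell(z;D)$ indicate that the rule built from a sample $D$ of size $n-1$ errs at $z$. Form $D'$ by replacing each member of $D$, independently with probability $\eta$, by a fresh observation.

We can generate $(D,D')$ by drawing two observations for each index, selecting one by a fair sign, and then reversing each sign with probability $\eta$. Given the observations, correct classification of $z$ is an intersection of $M-1$ half-spaces in the signs. Thus, for every $z$,
$$E|\ell(z;D)-\ell(z;D')|\le\delta:=C\sqrt{\eta\log M}.\tag{11}$$

Put $u(z;D)=E\{\ell(z;D')\mid D\}$, and let $D_{ni}$ be $D_n$ without $Z_i$. Define
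$$F=\sum_iw_iQ_i,\qquad Q_i=u(Z_i;D_{ni})-\int u(z;D_{ni})\,\mu(dz).$$
Then $G$ is the $w_i$-weighted average of
$$(\ell-u)(Z_i;D_{ni})-\int(\ell-u)(z;D_{ni})\,\mu(dz)+\Big(\int\ell(z;D_{ni})\,\mu(dz)-L_n\Big).$$
The claims about $G$ follow from (11) and Lemma 3.

Let $\ell(z;\cdot)=\sum_S\ell_S(z;\cdot)$ be the Hoeffding orthogonal decomposition [11, ch. 8], so that $u=\sum_S(1-\eta)^{|S|}\ell_S$. Put $\lambda_s=\sum_{|S|=s}E\ell_S(Z;D)^2$. Since $\ell$ is an indicator, (11) yields
$$\sum_s\lambda_s\le1,\qquad 2\sum_s\big(1-(1-\eta)^s\big)\lambda_s\le\delta.$$

As a function of $D_n$, the variable $Q_i$ has components $Q_{i,S}$ only for sets $S$ containing $i$. Each is $(1-\eta)^{|S|-1}\ell_{S\setminus\{i\}}(Z_i;D_{ni})$, centered with respect to $Z_i$. By orthogonality and the Cauchy–Schwarz inequality,
$$E\Big(\sum_iQ_i\Big)^2\le\sum_S|S|\sum_{i\in S}EQ_{i,S}^2\le n\sum_s(s+1)(1-\eta)^{2s}\lambda_s\le n\Big(1+\frac\delta{2\eta}\Big).$$
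The last step uses $s\eta(1-\eta)^{2s}\le1-(1-\eta)^s$.

The $Q_i$ are exchangeable, so
$$EQ_1Q_2\le n^{-2}E\Big(\sum_iQ_i\Big)^2\le\frac1n\Big(1+\frac\delta{2\eta}\Big).$$
The bound on $F$ now follows from $EF^2=\sigma^2EQ_1^2+(1-\sigma^2)EQ_1Q_2$ and $|Q_1|\le1$. ∎

*Proof of Theorem 1:* For $0<\epsilon\le1/160$, use $P_1$ and $P_2$ with
$$m=\big\lfloor\min\{n^{1/3},1/(160\epsilon)\}\big\rfloor.$$
Call cell $j$ *good* if $n/(2m)\le|J_j|\le4n/m$. For part b), require also that $\sum_{i\in J_j}w_i\le4/m$.

Each of the two upper restrictions excludes fewer than $m/4$ cells. By Chebyshev's inequality, a given cell violates the lower restriction with probability at most $4m/n$. For $n\ge n_0$, there are therefore at least $m/4$ good cells with probability at least $1-16m/n\ge1/2$, and Lemma 2 applies to each of them.

Fix such a partition and sum (6) over the good cells. For at least one $\tau$, the resulting sum of infima is at least $cm^{3/2}/\sqrt n$. Apply Lemma 1 to (4) with $u=1/(80m)\ge2\epsilon$, and average over the partition. This gives
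$$\sum_{\tau=1}^2P_\tau[|\hat L-L_n|\ge\epsilon]\ge c\min\{1,m^{3/2}/\sqrt n\}\ge c\min\{1,(n\epsilon^3)^{-1/2}\},\tag{12}$$
which proves b).

For any linear estimate, the same argument with (5) proves (12) with $w_0+\sum_j\varphi_j$ in place of $\hat L-L_n$. This variable is the conditional expectation of $\hat L-L_n$ given the partition and all site counts. By Jensen's inequality, for $q=1,2$,
$$\sum_{\tau=1}^2E_\tau|\hat L-L_n|^q\ge c\,\epsilon^q\min\{1,(n\epsilon^3)^{-1/2}\}.$$
Take $\epsilon=n^{-1/3}/160$ for $q=1$, and $\epsilon=1/160$ for $q=2$. ∎

*Proof of Theorem 2:* Write $\delta_T=\sqrt{1-|T|/n}$. Replacing each $g_T(X_i)$ in (3) by $g_{[n]\setminus\{i\}}(X_i)$ changes $\hat L$ by at most
$$R=\sum_{i,T}w(i,T)I_{[g_T(X_i)\ne g_{[n]\setminus\{i\}}(X_i)]}.$$
Apply Lemma 4 to the $n-1$ observations other than $Z_i$. Each indicator has mean at most $C'\delta_T$, where $C'=CM^2(\rho^*)^2$. Hence $ER\le C'\int_0^1W$ and
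$$ER^2\le C'\sum_{i,T}\sum_{i',T'}w(i,T)w(i',T')\min\{\delta_T,\delta_{T'}\}=C'\int_0^1W^2.$$
For $q=1$, the upper bound now follows from Lemma 5 with $\eta=n^{-2/3}$. For $q=2$, take $\eta=1/n$ and use $EG^2\le3E|G|$.

For the lower bound we treat the three terms of $\Phi_q$ separately. Theorem 1 supplies the first.

For the second, let $\theta$ be uniform on $\{1,2\}$ and independent of $X$, so that $L_n=1/2$. Let $X$ be uniform on an interval so long that, with probability at least $1/2$, all sample points are more than one unit apart. On this event $\hat L=\sum_iw_iI_{[\theta_i=2]}$. Khintchine's inequality gives $E|\hat L-L_n|^q\ge c\sigma^q$.

For the third, let $(X,\theta)$ equal $(0,2)$, $(1,1)$, and $(2,1)$ with probabilities $1/2$, $1/4$, and $1/4$. Let $S_T$ be the number of observations of state 1 minus the number of state 2 among the indices in $T$. This is a sum of independent fair signs. For
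$$5\le s\le\sqrt n,\qquad s\equiv n\pmod 2,$$
let $A_s$ be the event that $S_{[n]}=s$ and more observations lie at 0 than at 1. The second requirement fails with probability at most $e^{-n/32}$, by Hoeffding's inequality. The events $A_s$ are disjoint, $P(A_s)\le n^{-1/2}$, and $L_n=0$ on each of them.

We claim that if $i\notin T$ and $k=n-|T|\ge s^2$, then
$$P[g_T(X_i)\ne\theta_i,\ A_s]\ge c/\sqrt n.\tag{13}$$
Recall that a sum of $j\ge1$ fair signs takes each possible value in $[-4\sqrt j,4\sqrt j]$ with probability at least $c/\sqrt j$. If $T$ is empty, an error occurs when $X_i=0$, and $P[X_i=0,\ S_{[n]}=s]\ge c/\sqrt n$.

Otherwise, an error occurs when $X_i=1$ and $-2\sqrt k\le S_T<0$. This event has probability at least
$$c\min\{1,\sqrt{k/|T|}\}\ge c\sqrt{k/n}.$$
Given this event and the value of $S_T$, the remaining $k-1\ge24$ signs sum to $s-1-S_T\in[0,3\sqrt k]$ with probability at least $c/\sqrt k$. In both cases, subtracting $e^{-n/32}$ proves (13) for $n\ge n_0$.

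By (13), $E\{\hat LI_{A_s}\}\ge cn^{-1/2}W(s/\sqrt n)$. Using Jensen's inequality on each $A_s$, and then the monotonicity of $W$, we obtain
$$E|\hat L-L_n|^q\ge\frac c{\sqrt n}\sum_sW(s/\sqrt n)^q\ge c\Big(\int_0^1W^q-\frac6{\sqrt n}\Big).$$
The term $6/\sqrt n$ is absorbed by the lower bound of Theorem 1. ∎

*Proof of Theorem 3:* The upper bound is trivial if $n\epsilon<2$. Otherwise use Lemma 5 with $w_i=1/n$ and $\eta=1/(n\epsilon)$:
$$P[|L_n^D-L_n|\ge\epsilon]\le\frac{4EF^2}{\epsilon^2}+\frac{2E|G|}\epsilon\le C\sqrt{\frac{\log M}{n\epsilon^3}}+2\sqrt{\frac{1+\rho}{n\epsilon^2}}.$$

If $\rho\le1/\epsilon$, the lower bound follows from Theorem 1. Suppose then that $\rho>1/\epsilon\ge160$, and take
$$K(x,y,1)=1,\qquad K(x,y,\theta)=\max\{1,\rho-\|x-y\|\}\quad(\theta\ge2).$$
This function has $\rho^*=\rho$. Put
$$\kappa=\lceil n/\rho\rceil,\qquad m=\big\lfloor\min\{\sqrt\kappa,1/(2\epsilon)\}\big\rfloor,\qquad k_j=\kappa+j-1\quad(1\le j\le m).$$
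For $n\ge n_0$ we have $m^2\le\kappa\le n/100$.

Place mass $\kappa/n$ at the origin, with state 2. Divide the remaining mass equally among the points $x_j=\rho+1-n/k_j\ge1$, all with state 1. Let $N$ be the number of observations at the origin. By Stirling's formula, $P[N=k_j]\ge c/\sqrt\kappa$ for each $j\le m$.

Condition on $N=k_j$. The origin is classified correctly, because $\rho N\ge n$. At $x_l$, the vote for state 1 minus the vote for state 2 is
$$(n-N)-N(n/k_l-1)=n(k_l-k_j)/k_l.$$
The rule therefore errs at $x_l$ exactly when $l<j$, and
$$L_n=(1-\kappa/n)(j-1)/m.$$

The deleted estimate counts an error for every observation at $x_1,\dots,x_j$, since deletion also breaks the tie at $x_j$. Thus $L_n^D\ge B/n$, where $B$ is conditionally binomial with parameters $n-k_j$ and $j/m$. The conditional variance of $B/n$ is at most $1/(4n)\le1/(400m^2)$. Its conditional mean exceeds $L_n$ by at least
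$$\frac{1-\kappa/n}m-\frac mn\ge\frac{0.98}m.$$
By Chebyshev's inequality, $L_n^D-L_n\ge1/(2m)\ge\epsilon$ with conditional probability at least $1/2$. Summing over $j$ and using $\kappa\le\max\{1,2n/\rho\}$, we find that (1) is at least
$$cm/\sqrt\kappa\ge c\min\big\{1,\sqrt{\rho/(n\epsilon^2)}\big\}.$$
Since $\rho>1/\epsilon$, this is the required bound. ∎

## III. Remarks

The distributions $P_1$ and $P_2$ do not depend on the weights. By conditioning, Theorem 1 extends to random weights that are independent of the sample. Identity (8) holds for arbitrary functions $h_i$, so the training sets in Theorem 1 may also contain repetitions, as they do in the leave-one-out bootstrap.

Convex combination with the resubstitution estimate $L_n^R$, as in the .632 estimate of Efron [15], does not escape the order $n^{-1/3}$ for the window rule. Let $\hat L$ be a cross-validation estimate and fix $0\le\gamma\le1$. Applying Theorem 1 to $(1-\gamma)\hat L$ shows that $\gamma L_n^R+(1-\gamma)\hat L$ has worst-case mean absolute error at least $cn^{-1/3}-\gamma$. With fair labels on an increasingly long interval, its bias tends to $-\gamma/2$. The larger of these two lower bounds is at least $cn^{-1/3}/3$.

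Theorem 1 is not a bound for all functions of the sample. It does not cover data-dependent weights or signed combinations that involve in-sample errors. The lower bounds of Theorems 1 and 2 have been proved only for the window rule. We have also not determined whether the factor $\log M$ in Theorem 3 can be removed.

## References

[1] L. P. Devroye and T. J. Wagner, "Distribution-free performance bounds for potential function rules," *IEEE Trans. Inform. Theory*, vol. IT-25, pp. 601–604, 1979.

[2] W. H. Rogers and T. J. Wagner, "A finite sample distribution-free performance bound for local discrimination rules," *Ann. Statist.*, vol. 6, pp. 506–514, 1978.

[3] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. New York: Springer, 1996.

[4] M. Kearns and D. Ron, "Algorithmic stability and sanity-check bounds for leave-one-out cross-validation," *Neural Comput.*, vol. 11, pp. 1427–1453, 1999.

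[5] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, vol. 2, pp. 499–526, 2002.

[6] A. Celisse and T. Mary-Huard, "Theoretical analysis of cross-validation for estimating the risk of the k-nearest neighbor classifier," arXiv:1508.04905.

[7] A. Aghbalou, F. Portier, and A. Sabourin, "On the bias of K-fold cross validation with stable learners," arXiv:2202.10211.

[8] I. Nachum, R. Urbanke, and T. Weinberger, "The structure of cross-validation error: Stability, covariance, and minimax limits," arXiv:2511.03554.

[9] ——, "Minimax limits of k-fold cross-validation via majority," arXiv:2605.25859.

[10] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. 2, 2nd ed. New York: Wiley, 1971.

[11] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge: Cambridge Univ. Press, 2014.

[12] D. M. Kane, "The average sensitivity of an intersection of half spaces," arXiv:1309.2987.

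[13] Y. Peres, "Noise stability of weighted majority," arXiv:math/0412377.

[14] I. Diakonikolas, P. Harsha, A. Klivans, R. Meka, P. Raghavendra, R. A. Servedio, and L.-Y. Tan, "Bounding the average sensitivity and noise sensitivity of polynomial threshold functions," in *Proc. 42nd ACM Symp. Theory of Computing*, 2010.

[15] B. Efron, "Estimating the error rate of a prediction rule: Improvement on cross-validation," *J. Amer. Statist. Assoc.*, vol. 78, pp. 316–331, 1983.
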